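# The Curvature of k-SAT Formulas: Optimal Worst-Case Bounds and Exact Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Ricci curvature has been proposed as an explanation for the difficulties of Graph Neural Networks (GNNs) on Boolean Satisfiability (SAT). The proposal rests on a theorem of Skenderi: in random $k$-SAT with $k$ fixed, the Balanced Forman Curvature (BFC) of a typical edge tends to $2/k-2$ as the number of variables $N$ and the clause density $\alpha$ grow. We prove that this needs neither randomness, nor fixed $k$, nor large $N$. In every $k$-CNF formula, the average BFC exceeds $2/k-2$ by at most $4/\alpha$, and equality is attained. For random formulas of arbitrary width, we show that the limit holds if and only if $\alpha k\to\infty$, and we find the optimal uniform rate, including its constant. We also determine exactly when the limit holds on all edges at once, and when it holds for Ollivier curvature. The latter has a transition at $k\asymp\sqrt N$ that the BFC does not detect. Finally, we derive an oversquashing bound that decays with $\alpha$ at every width.

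## 1 Introduction

The Boolean Satisfiability Problem (SAT) asks whether a logical formula can be made true. It is the canonical NP-complete problem [1], and its random version is a standard test for new algorithms. Among these are Graph Neural Networks (GNNs), which pass messages between the literals and clauses of a formula [2]. Their accuracy falls as the formulas become more constrained [3].

One candidate explanation is oversquashing, the loss of information that occurs when many messages are compressed into one vector [4]. Topping et al. [5] related it to negative values of their Balanced Forman Curvature (BFC). Skenderi [6, Theorem 3.1] then proved that the BFC of a random edge in random $k$-SAT converges in probability to $2/k-2$, when $k$ is fixed, $N\to\infty$ and $\alpha\to\infty$. The proof uses the scarcity of 4-cycles. To our knowledge, this is the strongest earlier result on the curvature of SAT formulas.

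This leaves a basic question: which formulas, and which parameters, produce the limit? We answer it in four settings. The table gives the exact condition under which the difference between the curvature and $2/k-2$ tends to zero. In every row, $k$ may grow with $N$.

| Curvature | Formulas | Edges | Necessary and sufficient condition | Theorem |
|---|---|---|---|---|
| BFC | worst case | typical | $\alpha\to\infty$ (in the range $\alpha\ge2$) | 3.1 |
| BFC | random | typical | $\alpha k\to\infty$ | 3.2 |
| BFC | random | all | $\dfrac{-\alpha N\log(1-\frac{k}{2N})-\log N}{\log\log N}\to\infty$ | 3.3 |
| Ollivier | random | typical | $\alpha k\to\infty$ and $\min\{1,\alpha\}\,k^2/N\to0$ | 3.4 |

Our results include formulas in which 4-cycles are abundant, so the argument of [6] does not reach them. We instead study the normalizing factor $\gamma_{\max}$ in the BFC, which that argument replaces by $1$. A counting inequality for $\gamma_{\max}$ settles the worst case, and an analysis of its extreme-value behavior gives the sharp rate for random formulas. We close with consequences for message passing. The paper is theoretical and reports no experiments.

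## 2 Background

### 2.1 The $k$-Satisfiability Problem

A literal is one of $N$ Boolean variables or its negation. A clause is a disjunction of $k$ distinct literals. A $k$-CNF formula is a conjunction of $M\ge1$ clauses, with repetitions allowed, and its density is $\alpha=M/N$. Its Literal-Clause Graph (LCG) is the bipartite graph that joins each clause to its $k$ literals.

### 2.2 Graph Neural Networks

We use the model of [5]. Let $A$ be the adjacency matrix, let $d_v$ be the degree of $v$, and put $\hat A_{vw}=(A+I)_{vw}/\sqrt{(d_v+1)(d_w+1)}$. Scalar features $h^{(0)}_v=x_v$ are updated by

$$h_v^{(t+1)}=\phi_t\Big(h_v^{(t)},\ \sum_w\hat A_{vw}\,\psi_t(h_v^{(t)},h_w^{(t)})\Big),\qquad |\nabla\phi_t|\le c_1,\quad|\nabla\psi_t|\le c_2. \tag{1}$$

Lemma 1 of [5] gives, for nodes $v,w$ at distance two,

$$\big|\partial h_v^{(2)}/\partial x_w\big|\le(c_1c_2)^2(\hat A^2)_{vw}. \tag{2}$$

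### 2.3 Ricci Curvature of Graphs

Ollivier Curvature (OC) [7] measures the cost of transporting the neighborhood of one endpoint of an edge to that of the other. The BFC is a combinatorial substitute built from degrees and short cycles. Both are defined in Appendix A.1.

The closest results on transport curvature concern bipartite graphs with independent edges. For $G(n,n,p)$, Bhattacharya and Mukherjee [8] showed that the OC tends to $-2$ if $np\to\infty$ and $np^2\to0$, and to $0$ if $np^2\to\infty$. Lin, You and Zhao [9] proved that the related Lin–Lu–Yau curvature is positive on all edges of $G(m,n,p)$, with high probability, if $p^2\min\{m,n\}\gg\log(m+n)$. Our Theorem 3.4 concerns the SAT ensembles and, for large $\alpha$, also gives the value inside the critical window.

## 3 Curvature of $k$-SAT Formulas and Its Consequences for GNNs

**Setting and Notation.** Throughout, $2\le k\le N$, and

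$$p=\frac{k}{2N},\qquad \lambda=Mp=\frac{\alpha k}{2}.$$

In an edge $i\sim j$, the literal is $i$ and the clause is $j$. We write $\kappa$ for the BFC and $\kappa_{OC}$ for the OC. As in [6], let $\underline\kappa(i,j)=0$ if $d_i=1$, and $\underline\kappa(i,j)=2/d_i+2/k-2$ otherwise. The *4-cycle term* and the *excess curvature* are

$$C(i,j)=\kappa(i,j)-\underline\kappa(i,j),\qquad \Delta(i,j)=\kappa(i,j)-\Big(\frac2k-2\Big).$$

Finally, set $\eta(x)=\log\log x/\log x$ for $x\ge16$ and $\eta(x)=1$ for $x<16$. This function is non-increasing.

**Data Model.** A random formula has $M$ independent clauses. In the *literal model* of [6], each clause is a uniform $k$-subset of the $2N$ literals. In the standard *variable model*, each clause has $k$ distinct uniform variables with independent fair signs. All our probabilistic statements hold in both models. Unless a statement concerns all edges, $i\sim j$ is a uniformly chosen edge, and $\mathbb E$ averages over both the formula and the edge.

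**Characterizing curvature in arbitrary formulas.** We begin with a bound for a single edge. The proofs of the numbered statements are in Appendix A.2.

**Proposition 3.1.** *Every edge of the LCG of a $k$-CNF formula satisfies*

$$0\le C(i,j)\le\frac{2(\min\{d_i,k\}-1)}{\max\{d_i,k\}},\qquad \frac1{d_i}\le\Delta(i,j)\le\frac2{d_i}+C(i,j)\le\frac{2k}{d_i}.$$

The counting idea here is due to Topping et al. [5], who compare the 4-cycle term with the size of a matching. Summing the bound over the edges gives our first main result.

**Theorem 3.1.** *For every $k$-CNF formula of density $\alpha$,*

$$\frac2k-2\ <\ \frac1{kM}\sum_{i\sim j}\kappa(i,j)\ \le\ \frac2k-2+\frac4\alpha .$$

*For each $\varepsilon>0$, at most a fraction $4/(\varepsilon\alpha)$ of the edges have $|\Delta(i,j)|\ge\varepsilon$. For every $k\ge2$ and every rational $\alpha\ge2$, some formula attains the displayed upper bound.*

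The limit of [6] therefore holds for every distribution on formulas, uniformly in $N$ and $k$. The proof also covers mixed widths. If we choose a uniform clause $j$ and a uniform literal $i$ in it, the mean of $\kappa(i,j)-(2/d_j-2)$ lies in $[0,4/\alpha]$.

**Characterizing curvature in random formulas.** In the worst case, a large width cannot compensate for a bounded density. Random formulas behave differently. Whenever the 4-cycles at an edge cover a substantial part of its neighborhood, many of them pass through a common node, and $\gamma_{\max}$ is large.

**Lemma 3.1.** *For every $\varepsilon\in(0,1)$ there is $D_0$ such that, for all $N,M,k$ and every possible value of $d_i$ with $D:=\max\{d_i,k\}\ge D_0$,*

$$P\big(C(i,j)>(2+\varepsilon)\eta(D)\ \big|\ d_i\big)\le\exp(-D^{\varepsilon/4}).$$

**Theorem 3.2.** *For random $k$-SAT, the following hold.*

*(a) Fix $\varepsilon>0$. With probability tending to one as $N\to\infty$, uniformly in $k$ and $M$, every edge satisfies*

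$$\underline\kappa(i,j)\le\kappa(i,j)\le\underline\kappa(i,j)+(2+\varepsilon)\,\eta(\max\{d_i,k\}).$$

*(b) Along any sequence of parameters $(N,M,k)$, we have $\Delta(i,j)\xrightarrow{P}0$ if and only if $\alpha k\to\infty$. As $\lambda\to\infty$, uniformly in $N$ and $k$,*

$$\mathbb E\,\Big|\kappa(i,j)-\Big(\frac2k-2\Big)\Big|\le(2+o(1))\frac{\log\log\lambda}{\log\lambda}.$$

*(c) The constant $2$ is optimal in both bounds. For $M=2N$ and $k=\lceil\sqrt{2N\log\log N}\,\rceil$, we have $\lambda=k$, $d_i/k\xrightarrow{P}1$ and $C(i,j)/\eta(k)\xrightarrow{P}2$.*

The next proposition gives the mean curvature at every density. For fixed $k$, it also gives the first correction to the limit of [6], which changes when $\alpha$ is of order $N$.

**Proposition 3.2.** *(a) For all $N,M,k$,*

$$\mathbb E[\kappa(i,j)]=\frac2k-2+\frac{2(1-(1-p)^M)}{\lambda}-\frac2k(1-p)^{M-1}+\mathbb E[C(i,j)],$$

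*where $0\le\mathbb E[C(i,j)]\le k^2/N$. As $N\to\infty$, we have $\sup_{k,M}\mathbb E[C(i,j)]=(4+o(1))\,\eta(N)$.*

*(b) Fix $k$, and let $N,\alpha\to\infty$ with $\alpha/N\to\tau\in[0,\infty]$. Then $\lambda\Delta(i,j)$ converges in distribution to $2+Z_\tau$. Here $Z_\infty=k-1$, and for $\tau<\infty$,*

$$Z_\tau=\frac{\sum_sY_s+|\{s:Y_s>0\}|}{\max_sY_s}\qquad(0/0:=0),$$

*where $Y_1,\dots,Y_{k-1}$ are independent Poisson variables of mean $\tau k(k-1)/4$.*

Theorem 3.2(a) shows that only literals of small degree can keep an edge away from the limit. This leads to a criterion for convergence on the whole graph.

**Theorem 3.3.** *Let $N\to\infty$, with arbitrary $k=k(N)$ and $M=M(N)$, and put $\Lambda=-M\log(1-p)$. Then*

$$\max_{i\sim j}\Big|\kappa(i,j)-\Big(\frac2k-2\Big)\Big|\xrightarrow{P}0\quad\Longleftrightarrow\quad\frac{\Lambda-\log N}{\log\log N}\to\infty .$$

For fixed $k$, the condition reads $\alpha=\frac2k(\log N+x_N\log\log N)$ with $x_N\to\infty$.

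We next ask whether the limit persists for the transport notion of curvature. Let $\omega$ be the probability that two independent clauses, each conditioned to contain a given literal, share a second literal.

**Theorem 3.4.** *(a) Along any sequence of parameters, $\kappa_{OC}(i,j)-(2/k-2)\xrightarrow{P}0$ if and only if $\alpha k\to\infty$ and $\min\{1,\alpha\}\,k^2/N\to0$.*

*(b) For all $N,M,k$,*

$$\mathbb E\,\Big|\kappa_{OC}(i,j)-\min\Big\{0,\ \frac2k-2+2\omega\Big\}\Big|\le\frac2\lambda+\sqrt{\frac8\alpha}.$$

*In particular, if $N,\alpha\to\infty$ and $k^2/(2N)\to\sigma\in(0,\infty]$, then $\kappa_{OC}(i,j)\xrightarrow{P}-2e^{-\sigma}$.*

Thus, for $\alpha\to\infty$ and $k\gg\sqrt N$, a typical edge has BFC close to $-2$ and OC close to $0$.

**Message-Passing Bottlenecks.** In [6], curvature is connected to oversquashing through Theorem 4 of [5]. That theorem assumes $\kappa(i,j)\le-2+\delta$, among other conditions, and bounds an average Jacobian by $(c_1c_2)^2\delta^{1/4}$. Tori et al. [10] found that its hypotheses often fail on benchmark graphs. On an LCG, Proposition 3.1 forces $\delta>2/k$, so for fixed $k$ the bound does not vanish as $\alpha$ grows. Using the excess $\Delta$ in place of $\kappa+2$ gives a bound that does.

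**Corollary 3.1.** *Run the network (1) on the LCG of any $k$-CNF formula with $M\ge2$. For a clause $j$, let $J(j)$ be the maximum of $|\partial h_n^{(2)}/\partial x_j|$ over the clauses $n\ne j$. Then*

$$J(j)\le\frac{(c_1c_2)^2}{2(k+1)}\sum_{i:\,i\sim j}\Delta(i,j),\qquad \frac1M\sum_jJ(j)\le\frac{2(c_1c_2)^2}{(k+1)\alpha}.$$

## 4 Conclusions

**Practical Takeaways and Future Work.** An average BFC close to $2/k-2$ is forced by density alone, so by itself it is no evidence of hardness. For example, it occurs in every dense formula with only positive literals, although such formulas are trivially satisfiable. At given $k$ and $\alpha$, whatever the average BFC says about an instance is contained in an interval of length $4/\alpha$. This suggests comparing datasets by the average of $\alpha\Delta$, with Proposition 3.2(a) as the random baseline.

Two questions remain open here. We have not found the limit of the OC when $k\asymp\sqrt N$ and $\alpha$ is constant. Also, Corollary 3.1 bounds the sensitivity of networks with normalized aggregation, and it does not prove that any solver fails.

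**Closing Remarks.** The value $2/k-2$ is the limiting BFC of all increasingly dense $k$-CNF formulas. Randomness weakens the required condition from $\alpha\to\infty$ to $\alpha k\to\infty$. For wide clauses, the geometric picture depends on which curvature is used.

## A Appendix

Appendix A.1 defines the two curvatures on an LCG. Appendix A.2 proves the statements in their order of appearance.

### A.1 Ricci curvature of graphs

Write $S_1(v)$ for the set of neighbors of $v$.

**Ollivier Curvature.** Let $\mu_v$ be the uniform measure on $S_1(v)$. Then $\kappa_{OC}(i,j)=1-W_1(\mu_i,\mu_j)$, where $W_1$ is the least expected graph distance over all couplings of the two measures. This is the version defined in [6].

**Balanced Forman Curvature.** For an edge $i\sim j$, put

$$a=k-1,\qquad b=d_i-1,\qquad m=\min\{a,b\},\qquad D=\max\{d_i,k\}.$$

The *overlap matrix* $B$ has $b$ rows, indexed by the clauses $n\in S_1(i)\setminus\{j\}$, and $a$ columns, indexed by the literals $w\in S_1(j)\setminus\{i\}$. Its entry $B_{nw}$ is $1$ if $n$ contains $w$, and $0$ otherwise. The ones of $B$ are exactly the 4-cycles through the edge. We write:

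- $X$ for the number of ones;
- $u$ and $v$ for the numbers of nonzero rows and nonzero columns;
- $\gamma$ for the largest row or column sum.

In the notation of [5, 6], $u=|\sharp_\square^i|$, $v=|\sharp_\square^j|$ and $\gamma=\gamma_{\max}$. An LCG has no triangles, so the definition of the BFC becomes

$$\kappa=\underline\kappa+C,\qquad C=\frac{u+v}{\gamma D}\quad(C=0\text{ if }X=0). \tag{3}$$

We will often use $u+v\le2X$ and $u+v\le2D$.

### A.2 Proofs

#### Proposition 3.1 (bounds for one edge)

*Proof.* Suppose $X>0$. Each nonzero row has a one in a nonzero column, and each column has at most $\gamma$ ones. Hence $u\le\gamma v$, and by symmetry $v\le\gamma u$. Thus

$$u+v\le(1+\gamma)\min\{u,v\}\le2\gamma m,$$

and (3) gives $C\le2m/D$. This also holds if $X=0$. In particular, $C\le2$ and $C\le2(k-1)/d_i$.

If $d_i\ge2$, then $\Delta=2/d_i+C$. If $d_i=1$, then $C=0$ and $\Delta=2-2/k\in[1,2)$. The bounds on $\Delta$ follow in both cases. ∎

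#### Theorem 3.1 (all formulas)

*Proof.* A literal $i$ lies on $d_i$ edges, and each has $0<\Delta\le2k/d_i$. So each of the $2N$ literals contributes at most $2k$ to the sum of $\Delta$ over the edges. The average is therefore positive and at most $4kN/(kM)=4/\alpha$. Markov's inequality gives the second claim.

Equality holds if every literal occurs and every edge has $\Delta=2k/d_i$. We build such formulas from the hypercube, whose BFC is known to be $2/k$ (see [11]).

Let $U$ be the set of vectors of even weight in $\mathbb F_2^k$, and fix an integer $r\ge1$. The variables are the points of $U^r$. A *line* is obtained by fixing all but one of the $r$ coordinates, and we identify each line with $U$. For every line and every $y\in\mathbb F_2^k$ of odd weight, take the $k$ points $y+e_1,\dots,y+e_k$ of that line. Form two clauses on these variables, one with all signs positive and one with all signs negative. Every literal then has degree $rk$, so $\alpha=2r$.

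Consider an edge $i\sim j$. On the line of $j$, let $i$ correspond to $x\in U$ and let $j$ correspond to $x+e_s$. Distinct lines share at most one point, so clauses from other lines give zero rows of $B$. The remaining rows are $x+e_t$ with $t\ne s$, and the columns are $x+e_s+e_{t'}$ with $t'\ne s$. The entry is one exactly when $t=t'$.

Hence $u=v=k-1$, $\gamma=1$ and $D=d_i$, which gives $\Delta=2k/d_i$. Unions of these formulas on disjoint sets of variables also attain equality. Their densities include all rational convex combinations of $2,4,6,\dots$, and thus every rational $\alpha\ge2$. ∎

#### Preliminaries on random formulas

We use three facts about negatively associated (NA) random variables [12].

1. The membership indicators of a uniform subset of fixed size are NA. So are independent variables.
2. The NA property is preserved by taking subfamilies, unions of independent families, and non-decreasing functions of disjoint subfamilies.
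3. For NA variables, $P(\xi_s\ge z_s\ \forall s)\le\prod_sP(\xi_s\ge z_s)$. The same holds for the events $\{\xi_s\le z_s\}$.

A uniform edge is obtained by choosing a uniform clause $j$ and a uniform literal $i$ in it. The other clauses are independent of this choice, so $b\sim\mathrm{Bin}(M-1,p)$. Consequently,

$$\lambda\le\mathbb E[d_i]\le\lambda+1,\qquad \operatorname{Var}(d_i)\le\lambda,\qquad \mathbb E\Big[\frac1{d_i}\Big]=\frac{1-(1-p)^M}{\lambda}\le\frac1\lambda. \tag{4}$$

Given $b$, the rows of $B$ are independent and identically distributed. In the literal model, a row consists of $a$ membership indicators of a uniform $a$-subset of $2N-1$ literals. In the variable model, it consists of $a$ membership indicators of a uniform $a$-subset of $N-1$ variables, each multiplied by an independent fair bit.

In both models, given $b$, the entries of a row are exchangeable and the entries of $B$ are NA. Their mean is $q=a/(2N-1)$ or $q=a/(2N-2)$, respectively. Since $2\le k\le N$,

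$$p/2\le q\le p,\qquad \mathbb E[X\mid b]=abq\le Dmq. \tag{5}$$

Still conditioning on $b$, let $S$ be a sum of distinct entries of $B$, with mean $\mu$. A union bound over $h$-subsets and fact 3 give

$$P(S\ge h)\le\frac{\mu^h}{h!}\le\Big(\frac{e\mu}h\Big)^h\quad(h=1,2,\dots),\qquad P(S\ge x)\le e^{-x}\quad(x\ge e^2\mu). \tag{6}$$

#### Lemma 3.1 (tail of the 4-cycle term)

*Proof.* Condition on $b$, and write $\ell=\log D$ and $\eta=\eta(D)=(\log\ell)/\ell$. We take $D$ large in terms of $\varepsilon$. All $o(1)$ terms depend only on $D$ and $\varepsilon$.

**Case 1: $m\le D/\ell$.** Proposition 3.1 gives $C\le2/\ell\le\eta$.

**Case 2: $mq\le1/\ell$.** By (5) and (6), we have $X<e^2D/\ell$ except with probability $\exp(-e^2D/\ell)$. On this event, $C\le2X/D\le2e^2/\ell\le\eta$.

In the remaining cases, $a,b>D/\ell$ and $mq>1/\ell$. We bound $\gamma$ from below by a maximum-load argument, as for balls in bins [13]. Suppose that $0<\theta\le\min\{1,bq\}$ and that $h$ is an integer with $1\le h\le b$.

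The entries of one column are independent. Choose $h$ disjoint blocks in it, each of size $\lfloor b/h\rfloor\ge b/(2h)$. Each block contains a one with probability at least $1-e^{-\theta/(2h)}\ge\theta/(4h)$. So the column sum is at least $h$ with probability at least $(\theta/(4h))^h$. The $a$ column sums are NA, and therefore

$$P(\gamma<h)\le\exp\Big(-\frac D\ell\Big(\frac\theta{4h}\Big)^h\Big). \tag{7}$$

Put $\theta_0=1/(4e^2)$. Both choices of $h$ below satisfy $h\le\ell\le b$.

**Case 3: $1/\ell<mq\le\theta_0$.** Take $\theta=1/\ell$ and $h=\lceil1/(3\eta)\rceil$. Then $h\log(4h/\theta)=(2/3+o(1))\ell$, so (7) gives $P(\gamma<h)\le\exp(-D^{1/3-o(1)})$. By (5) and (6), $P(X\ge D/4)\le e^{-D/4}$. Outside these two events,

$$C\le\frac{2X}{\gamma D}\le\frac1{2h}\le\frac32\eta.$$

**Case 4: $mq>\theta_0$.** Take $\theta=\theta_0$ and $h=\lceil2/((2+\varepsilon)\eta)\rceil$. Then $h\log(4h/\theta)=(2/(2+\varepsilon)+o(1))\ell$, so

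$$P(\gamma<h)\le\exp\big(-D^{\varepsilon/(2+\varepsilon)-o(1)}\big).$$

Outside this event, $C\le2/h\le(2+\varepsilon)\eta$.

Both $1/3$ and $\varepsilon/(2+\varepsilon)$ exceed $\varepsilon/4$. In each case, the exceptional probability is thus at most $\exp(-D^{\varepsilon/4})$ for large $D$. ∎

#### Theorem 3.2 (the sharp uniform bound)

*Proof.* **(a)** We may assume $\varepsilon<1$. Call an edge *bad* if $C>(2+\varepsilon)\eta(D)$. The total number of edges is deterministic. Hence the expected number of bad edges with $d_i=h$ equals the expected number of edges with $d_i=h$, multiplied by $P(\text{bad}\mid d_i=h)$. Set $T=(\log N)^{8/\varepsilon}$, let $N$ be large, and consider three ranges.

- **$D<T$.** There are at most $2NT$ such edges. If $X\le1$, then $C\le2/D\le2\eta(D)$, so a bad edge has $X\ge2$. Since $abq\le T^3/N$, (6) bounds the conditional probability of this by $T^6/N^2$.
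- **$T\le D<N^2$.** There are at most $2N^3$ such edges. By Lemma 3.1, the conditional probability of being bad is at most $\exp(-\log^2N)$.
- **$D\ge N^2$.** Here $m<k\le\sqrt D$, so $C\le2/\sqrt D\le2\eta(D)$. No such edge is bad.

The expected number of bad edges is at most $2T^7/N+2N^3\exp(-\log^2N)$. This tends to zero and does not depend on $k$ or $M$.

**(b)** Let $K=\max\{k,\lambda\}$. Then $P(D<K/2)\le4/K$. Indeed, the event is empty if $K=k$, and Chebyshev's inequality with (4) applies if $K=\lambda$. Since $C\le2$, Lemma 3.1 gives, for large $K$,

$$\mathbb E[C]\le(2+\varepsilon)\eta(K/2)+2\exp\big(-(K/2)^{\varepsilon/4}\big)+8/K.$$

As $\varepsilon$ is arbitrary,

$$\mathbb E[C]\le(2+o(1))\,\eta(K)\qquad(K\to\infty), \tag{8}$$

uniformly in the other parameters. Hence $\mathbb E[\Delta]\le2/\lambda+\mathbb E[C]\le(2+o(1))\eta(\lambda)$. This proves the rate and the sufficiency of $\lambda\to\infty$.

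Conversely, Markov's inequality and (4) give

$$P\big(d_i\le2(\lambda+1)\big)\ge1/2. \tag{9}$$

Since $\Delta\ge1/d_i$, convergence fails along any subsequence on which $\lambda$ is bounded.

**(c)** Put $t=\log\log N$. Here $\lambda=k$, so (4) gives $|b-k|\le k^{2/3}$ with probability $1-o(1)$. Condition on such a value of $b$. Then $D\sim k$ and $aq\sim bq\sim t$.

A row is zero with probability at most $e^{-aq}=o(1)$, and a column with probability at most $e^{-bq}=o(1)$. By Markov's inequality, $(u+v)/D\xrightarrow{P}2$.

Fix $\varepsilon>0$ and let $h=\lceil(1+\varepsilon)/\eta(k)\rceil$. Applying (6) to each row and column, and using $\log t=o(\log\log k)$, we obtain

$$P(\gamma\ge h)\le3k\,(2et/h)^h=k^{-\varepsilon+o(1)}.$$

Thus $C\ge(2-\varepsilon)\eta(k)/(1+\varepsilon)$ with probability $1-o(1)$. Lemma 3.1 gives the matching upper bound. Since $\eta(D)\sim\eta(k)=\eta(\lambda)$ and $\Delta\ge C$, the constant cannot be lowered in (a) or (b). ∎

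#### Proposition 3.2 (the mean and the first correction)

*Proof.* **(a)** On every edge,

$$\Delta=\frac2{d_i}-\frac2k\mathbf 1_{\{d_i=1\}}+C.$$

The formula for the mean follows from (4) and $P(d_i=1)=(1-p)^{M-1}$. By (5), $\mathbb E[C]\le2\,\mathbb E[X/D]\le2kp=k^2/N$.

If $k\le\sqrt{N/\log N}$, this is at most $1/\log N=o(\eta(N))$. Otherwise $K\ge\sqrt{N/\log N}$, and (8) gives $\mathbb E[C]\le(4+o(1))\eta(N)$. The parameters of Theorem 3.2(c) attain this value, since there $\eta(k)\sim2\eta(N)$.

**(b)** By (4), $b/\lambda\xrightarrow{P}1$. It therefore suffices to condition on a deterministic sequence $b\sim\lambda$. Then $q\to0$ and $bq\to\tau k(k-1)/4$. Eventually $D=d_i$, so

$$d_i\Delta=2+(u+v)/\gamma\qquad(0/0:=0).$$

By (6), a row has at least two ones with probability $O(q^2)$. It equals any given unit vector with probability $q+O(q^2)$.

Suppose $\tau<\infty$. Then $bq^2\to0$, so with probability $1-o(1)$ every row is zero or a unit vector. By the Poisson limit of the multinomial distribution, the numbers of rows equal to the $a$ unit vectors converge jointly to $(Y_1,\dots,Y_a)$. On this event, $u$ is the sum of these numbers, $v$ counts the nonzero ones, and $\gamma$ is their maximum.

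Suppose $\tau=\infty$. Each column sum, divided by $bq$, tends to one in probability. Row sums are at most $a$, so $\gamma/(bq)\xrightarrow{P}1$. Also $v\le a$, and $u\sim\mathrm{Bin}(b,\omega)$ with $\omega=aq+O(q^2)$. Hence $(u+v)/\gamma\xrightarrow{P}a=k-1$. ∎

#### Theorem 3.3 (all edges)

*Proof.* Let $d_*$ be the smallest positive degree of a literal. By Proposition 3.1 and Theorem 3.2(a), with probability $1-o(1)$,

$$1/d_*\le\max_{i\sim j}\Delta(i,j)\le2/d_*+3\eta(d_*).$$

So the maximum tends to zero in probability if and only if $d_*\xrightarrow{P}\infty$. This is a variant of the coupon collector problem [14]. We give an argument that is uniform in $k$.

**Sufficiency.** Fix an integer $r\ge1$. Since $p\le1/2$ and $Mp\le\Lambda$,

$$P(\mathrm{Bin}(M,p)\le r)=e^{-\Lambda}\sum_{h\le r}\binom Mh\Big(\frac p{1-p}\Big)^h\le e^{-\Lambda}(1+2\Lambda)^r.$$

The right side decreases for $\Lambda\ge r$. Eventually $\Lambda\ge\log N+(r+1)\log\log N$, so it is $O(1/(N\log N))$. A union bound over the $2N$ literals gives $P(d_*\le r)\to0$.

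**Necessity.** If the condition fails, there are an integer $r\ge1$ and a subsequence along which $\Lambda\le\Lambda_r:=\log N+r\log\log N$. Put $s=\lceil1/p\rceil$, and note that $(1-p)^{s-1}\ge(1-p)^{1/p}\ge1/4$.

If $M\le s$, then $P(d_*=1)\ge P(d_i=1)=(1-p)^{M-1}\ge1/4$.

Suppose $M>s$. Let $M'\ge M$ be the largest integer with $(1-p)^{M'}\ge e^{-\Lambda_r}$. Since $-\log(1-p)\le2p$, we have $2p(M'+1)>\log N$. Thus $M'p\ge\frac13\log N$ for large $N$, and

$$P(\mathrm{Bin}(M-s,p)\le r+1)\ge P(\mathrm{Bin}(M',p)=r+1)\ge\Big(\frac{M'p}{r+1}\Big)^{r+1}e^{-\Lambda_r}\ge\frac{c\log N}N,$$

where $c>0$ depends only on $r$.

The degrees of the $N$ positive literals in the first $M-s$ clauses are NA in both models, by facts 1 and 2. So one of these degrees is at most $r+1$, with probability at least $1-N^{-c}$. Choose the first such literal. The last $s$ clauses are independent of this choice, and they contain the literal exactly once with probability $sp(1-p)^{s-1}\ge1/4$. Its final degree then lies in $[1,r+2]$.

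In both cases, $P(d_*\le r+2)\ge1/4-o(1)$ along the subsequence. ∎

#### Theorem 3.4 (Ollivier curvature)

*Proof.* We first express the OC through a flow. Reductions of this kind are known [8, 9, 15], and we include the one we need.

A *flow* assigns nonnegative masses to the adjacent pairs in $S_1(i)\times S_1(j)$, with total at most $1/d_i$ at each clause and at most $1/k$ at each literal. Let $F$ be the largest total mass of a flow. Every pair in $S_1(i)\times S_1(j)$ is at distance $1$ or $3$. Every coupling restricts to a flow, and every flow extends to a coupling. Hence $W_1=3-2F$.

Let $\nu$ be the largest total mass of a flow that avoids the literal $i$. Clearly $F\le\nu+1/k$ and $\nu\le1-1/k$. Such a flow leaves mass at least $1/k$ unused on the clauses, all of which are adjacent to $i$. So $F=\nu+1/k$, and

$$\kappa_{OC}=\frac2k-2+2\nu. \tag{10}$$

The clause $j$ is adjacent to every literal of $S_1(j)\setminus\{i\}$, so it alone can send mass $\min\{1/d_i,1-1/k\}$. The other available pairs are the ones of $B$. Each carries at most $1/D$, and each nonzero row carries at most $1/d_i$. Therefore

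$$\frac1{2d_i}\le\nu\le\min\Big\{1-\frac1k,\ \frac1{d_i}+\frac XD,\ \frac{1+u}{d_i}\Big\}. \tag{11}$$

**(a)** The stated conditions are equivalent to $\lambda\to\infty$ and $p\min\{k,\lambda\}\to0$. They are sufficient, because (4), (5) and (11) give $\mathbb E[\nu]\le1/\lambda+p\min\{k,\lambda\}$.

Conversely, suppose $\nu\xrightarrow{P}0$. Then $\mathbb E[\nu]\to0$, since $0\le\nu\le1$. By (9) and (11), $\lambda\to\infty$.

Condition on $b\ge1$. Call a one of $B$ *light* if its row sum is at most $4(1+aq)$ and its column sum is at most $4(1+bq)$. Given that an entry equals one, fact 3 shows that its expected row and column sums are at most $1+aq$ and $1+bq$. By Markov's inequality, it is light with conditional probability at least $1/2$.

Give each light entry the mass $1/(8(abq+\max\{a,b\}))$. A row then carries at most $1/(2b)\le1/d_i$, and a column at most $1/(2a)\le1/k$. This is a flow avoiding $i$, so

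$$\mathbb E[\nu\mid b]\ge\frac{abq}{16(abq+\max\{a,b\})}=\frac{mq}{16(1+mq)}.$$

With probability $1-o(1)$ we have $b\ge\lambda/2$, and then $mq\ge p\min\{k,\lambda\}/4$. Hence $p\min\{k,\lambda\}\to0$.

**(b)** Condition on $b$. Let each nonzero row divide the mass $1/d_i$ equally among its ones, and let $L_w$ be the resulting load of column $w$. Then $\sum_wL_w=u/d_i$.

A row is nonzero with probability $\omega$. By exchangeability, $d_iL_w$ is a sum of $b$ independent variables in $[0,1]$, each of mean $\omega/a$. So $L_w$ has mean $\bar L=b\omega/(ad_i)$ and variance at most $1/(ad_i)$. For $R=\sum_w|L_w-\bar L|$, this gives

$$\mathbb E[R\mid b]\le\sqrt{k/d_i}.$$

Scaling down each overloaded column produces a flow. Thus

$$\nu\ge\sum_w\min\Big\{L_w,\frac1k\Big\}\ge\min\Big\{\frac{b\omega}{d_i},1-\frac1k\Big\}-R.$$

In the other direction, we use (11) with $u/d_i\le b\omega/d_i+R$. Since $\omega-1/d_i\le b\omega/d_i\le\omega$, the two bounds give

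$$\big|\nu-\min\{\omega,1-1/k\}\big|\le1/d_i+R.$$

By (4) and Jensen's inequality, the right side has mean at most $1/\lambda+\sqrt{k/\lambda}=1/\lambda+\sqrt{2/\alpha}$. Together with (10), this proves the inequality in (b).

Finally, let $N\to\infty$ and $k^2/(2N)\to\sigma>0$, so that $k\to\infty$. If $\sigma=\infty$, then $1-\omega\le e^{-aq}\to0$. If $\sigma<\infty$, write $(x)_h$ for the falling factorial. The $h$-th factorial moment of a row sum is

$$\frac{(a)_h^2}{(2N-1)_h}\quad\text{in the literal model},\qquad\frac{(a)_h^2}{2^h(N-1)_h}\quad\text{in the variable model}.$$

Both tend to $\sigma^h$. The row sum therefore converges in distribution to a Poisson variable of mean $\sigma$, and $\omega\to1-e^{-\sigma}$. When also $\alpha\to\infty$, the inequality in (b) gives $\kappa_{OC}\xrightarrow{P}-2e^{-\sigma}$. ∎

#### Corollary 3.1 (sensitivity)

*Proof.* If distinct clauses $n$ and $j$ share no literal, their distance exceeds two and the derivative is zero. Otherwise (2) applies, and

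$$(\hat A^2)_{nj}=\sum_{i\in S_1(n)\cap S_1(j)}\frac1{(k+1)(d_i+1)}\le\frac1{k+1}\sum_{i\in S_1(j)}\frac1{d_i+1}.$$

We have $\Delta\ge2/d_i$ if $d_i\ge2$, and $\Delta\ge1$ if $d_i=1$. In both cases $1/(d_i+1)\le\Delta(i,j)/2$, which gives the first bound. The second follows from

$$\sum_j\sum_{i\in S_1(j)}\frac1{d_i+1}=\sum_i\frac{d_i}{d_i+1}\le2N.\qquad∎$$
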